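# On Binary Data, the Walkback Loss of Generative Stochastic Networks Is Asymptotically Minimized by Error-Correcting Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative Stochastic Network (GSN) that learns to undo one corruption step defines a consistent sampler. The walkback loss used in practice instead scores the reconstruction of a training example at each of $K\ge2$ steps of the model's own chain. We show that consistency does not extend to the minimizers of this loss. We consider $n$-bit data, salt-and-pepper noise of a fixed rate, and unrestricted encoders and decoders. For every data distribution we determine the minimum to within $o(n)$, and attain it to that accuracy with a network that emits codewords of an error-correcting code.

We then study all networks without recurrent memory whose loss is within $o(n)$ of the minimum, on data whose single-bit conditionals are bounded away from 0 and 1. At the noise level of the original GSN experiments, their first $K-1$ samples have the local statistics of white noise. If the data are also sparse, the total variation error of their stationary distribution is at least $1-1/K-o(1)$, and this bound is sharp. For independent, identically biased bits, the bound holds at every fixed noise level, even when the decoder is restricted to mixtures of two factorial distributions.

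## 1 Introduction

Denoising auto-encoders can serve as generative models. If the decoder is the posterior of the clean input given the corrupted one, then alternating corruption and reconstruction leaves the data distribution invariant (Bengio et al., 2013). Bengio et al. (2014) extended this principle to chains with latent variables, which they called GSNs.

Their experiments use a different criterion. The chain is started at a training example and unrolled for several steps, and the negative log-likelihoods of that example at all steps are added. They leave the analysis of training criteria to future work, and suggest trying multimodal decoders, as Ozair et al. (2013) did.

The available guarantee for this *walkback* criterion concerns retraining. One generates corruptions with the current model, refits the decoder with those corruptions held fixed, and repeats. If the decoder has enough capacity and the iteration stabilizes, the chain samples the data distribution (Bengio et al., 2013, Proposition 1; Alain et al., 2016, Proposition 2). But the loss also depends on the model through the trajectory, and Alain et al. (2016) discuss back-propagating through the chain. What would we obtain if we succeeded in minimizing the loss itself?

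We answer this question for binary data of growing dimension $n$, under fixed salt-and-pepper noise. The minimum is taken over unrestricted networks unless stated otherwise.

**1 – Intuition:** The decoder both predicts the training example and chooses the next input. In high dimension it pays to devote almost all of its probability to the second task (Section 2).

**2 – Optimal loss:** For any data distribution and any number of bits of recurrent memory, we find the minimum to within $o(n)$. It is given by a compression problem whose budget is the memory plus the Shannon capacity of the corruption (Theorem 1).

**3 – Generated samples:** If the single-bit conditionals of the data are bounded away from 0 and 1, we obtain a lower bound on how incompressible the corrupted samples of any near-minimizer must be (Theorem 2). With 40% noise and at most $0.44n$ bits of memory, the first $K-1$ samples are locally white noise (Corollary 1).

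**4 – Stationary error:** Without memory, and under a further entropy condition on the data, near-minimizers have stationary error at least $1-1/K-o(1)$, which is sharp (Theorem 3). A non-vanishing error remains without the assumption on conditionals, provided the corrupted data are compressible and leave linear uncertainty about the clean data (Theorem 4).

**5 – Example:** For independent, identically biased bits, decoders with two factorial components already fail in this way (Section 4).

These results concern the loss, and make no claim about a particular optimizer. They do not cover the single factorial decoders of the original experiments.

## 2 Predicting and signalling with one distribution

Suppose the decoder gives weight $1/n$ to its best prediction of the training example. This costs only $\log n$ bits, in a loss of order $n$. Theis et al. (2016) used such mixtures to show that good likelihood is compatible with poor samples. Under maximum likelihood, nothing is gained by spending the remaining mass elsewhere.

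Under walkback there is a gain. The decoder's sample passes through a noisy channel and comes back as the next input, and the example must then be predicted again. A posterior sample carries information through this channel inefficiently, while a codeword can carry it at capacity. We will show that the difference can be linear in $n$, so that poor samples become necessary for a nearly optimal loss.

Several earlier ideas are close to this one. Perdomo et al. (2020) distinguish stable points of retraining from optima when a model affects its own data. Oesterheld et al. (2023) show that proper scoring rules can then reward inaccurate forecasts. Huszár (2015) shows that scheduled sampling is inconsistent, and Chu et al. (2017) observe that CycleGAN hides information in its outputs. The use of a control action as a signal goes back to Witsenhausen (1968). That codes near capacity look like the capacity-achieving distribution is a theorem of Shamai and Verdú (1997). To our knowledge, neither the minimum of the walkback loss nor the error of its minimizers has been determined before.

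## 3 Minimizers of the Walkback Loss

Let $P$ be the data distribution on $\{0,1\}^n$. The corruption $\mathcal C(y|x)$ flips each bit independently with probability $p\in(0,\frac12)$. This is salt-and-pepper noise of rate $2p$, so Bengio et al. (2014) use $p=0.2$. Subscripts denote time and superscripts denote coordinates. Logarithms are in base 2, $h$ is the binary entropy function, and $\kappa=1-h(p)$.

A *network with $b$ bits of memory* consists of an encoder $f(u|y,s)$ with values in any finite set, a decoder $g(x|u)$, and a map $\sigma$ from encoder values to $\{0,1\}^b$. It starts from $X_0\sim P$ and $S_0=0$, and evolves by

$$Y_t\sim\mathcal C(\cdot|X_t),\qquad U_t\sim f(\cdot|Y_t,S_t),\qquad S_{t+1}=\sigma(U_t),\qquad X_{t+1}\sim g(\cdot|U_t).$$

When $b=0$, the process $X_t$ is a Markov chain, whose transition operator we call $T$. Denoising auto-encoders are the case $b=0$, $U_t=Y_t$.

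Given weights $w_t\ge0$ that sum to one, the *walkback loss* is

$$L=\sum_{t\ge0}w_t\,\mathbb E[-\log g(X_0|U_t)].$$

Its horizon is $K=1+\sup\{t:w_t>0\}$, and we assume $K\ge2$. Bengio et al. (2014) use uniform weights with $K$ equal to twice the depth. The geometric weights of Bengio et al. (2013) have $K=\infty$.

We fix $p$ and $(w_t)$ and let $n\to\infty$, possibly along a subsequence. The data, the memory size and the network may all depend on $n$. Let $L^*$ be the infimum of $L$ over networks with $b$ bits of memory. A sequence of networks is **near-optimal** if $L\le L^*+o(n)$. In particular, exact minimizers are near-optimal.

Write $X=X_0$ and $Y=Y_0$. Let $P_Y$ be the law of $Y$, and let $\iota(y)=-\log P_Y(y)$, which lies in $[0,n\log(1/p)]$. "With high probability" (w.h.p.) means with probability tending to one. Chebyshev's inequality gives

$$\big|\log\mathcal C(Y_t|X_t)+nh(p)\big|\le\tfrac12n^{2/3}\quad\text{w.h.p.}\tag{1}$$

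At most $2^{nh(p)-n^{2/3}}$ words have $\iota(y)\le nh(p)-n^{2/3}$, so (1) implies

$$\iota(Y)\ge nh(p)-n^{2/3}\quad\text{w.h.p.}\tag{2}$$

### 3.1 What can survive a corruption step

The network learns about $X$ only through $Y$. The best summary of $Y$ in $R$ bits leaves uncertainty

$$\Phi(R)=\min\{H(X\mid F(Y)):F\text{ takes at most }2^R\text{ values}\}.$$

This function is non-increasing. Deleting one bit of a summary raises the conditional entropy by at most one, so for $\Delta\ge0$,

$$\Phi(R)\le\Phi(R+\Delta)+\Delta+2.\tag{3}$$

Randomized summaries that occasionally exceed their budget do little better. We write $X - Y - V$ when $X$ and $V$ are independent given $Y$.

**Lemma 1.** **If** $\omega$ is independent of $(X,Y)$, **and** $X - Y - (\omega,M)$, **and** the discrete variable $M$ lies in a fixed set of at most $2^R$ values with probability at least $1-\eta$, **then** $H(X|M,\omega)\ge\Phi(R)-\eta n-1$.

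*Proof.* Obtain $M'$ from $M$ by replacing all values outside the set with one fixed value inside it. Conditioning on whether a replacement occurred gives $H(X|M',\omega)\le1+H(X|M,\omega)+\eta n$. We can realize $M'$ as a function of $Y$, $\omega$ and further independent randomness. Conditioning on all the randomness can only lower the entropy, and makes $M'$ a function of $Y$. Hence $H(X|M',\omega)\ge\Phi(R)$. ∎

The next lemma turns a later input $Y_t$ into such a summary. It uses the exponential race of Li and El Gamal (2018) and Li and Anantharam (2021), and we include the short argument.

**Lemma 2.** Fix $t\ge1$ and a distribution $Q$ on $\{0,1\}^n$. The chain can be realized together with a variable $\omega$ independent of $(X,Y)$ and an integer $r\in[1,2^n]$ such that:

- given $\omega$, the variables $r$ and $Y_t$ determine each other;
- $X - Y - (\omega,r,S_t)$;
- w.h.p.,

$$\log r\le\min\{n,\,-\log Q(Y_t)\}-nh(p)+n^{2/3}.\tag{4}$$

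*Proof.* Let $\omega=(\omega_y)$ be independent exponential variables of mean one, indexed by $\{0,1\}^n$ and independent of the chain up to $(X_t,S_t)$. Set $Y_t=\arg\min_y\omega_y/\mathcal C(y|X_t)$, which has the required conditional law. Let $Q'$ be the average of $Q$ and the uniform distribution. Sort the words by increasing $\omega_y/Q'(y)$, and let $r$ be the rank of $Y_t$. The first two properties are immediate.

Condition on $X_t=x$ and $Y_t=y$. The winning value $\tau=\omega_y/\mathcal C(y|x)$ is exponential with mean one. Given $\tau$, every other $\omega_{y'}$ equals $\tau\mathcal C(y'|x)$ plus an exponential of mean one. So $y'$ precedes $y$ with probability at most $Q'(y')\,\tau\,\mathcal C(y|x)/Q'(y)$. Summing over $y'$ gives

$$\mathbb E[r-1\mid X_t,Y_t]\le\Lambda,\qquad\text{where }\Lambda=\mathcal C(Y_t|X_t)/Q'(Y_t).$$

Markov's inequality gives $\Pr(r-1>n\Lambda)\le1/n$. Also $\Pr(\Lambda<1/n)\le\sum_yQ'(y)/n=1/n$. Thus $r\le2n\Lambda$ w.h.p. Now (4) follows from (1) and $-\log Q'\le\min\{n,-\log Q\}+1$. ∎

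Comparing the law of $r$ with the distribution proportional to $1/r$ on $[1,2^n]$ shows that

$$H(r)\le\mathbb E\log r+\log(n+1).\tag{5}$$

This also holds conditionally on any event.

### 3.2 The smallest possible loss

Let $R=\kappa n+b$. Let $D_t=H(X|Y_t,S_t)$ be the uncertainty about the training example at step $t$.

**Theorem 1.** For all data distributions and memory sizes,

$$L^*=w_0H(X|Y)+(1-w_0)\Phi(R)+o(n).$$

**If** the networks are near-optimal, **then** $D_t=\Phi(R)+o(n)$ for each fixed $t$ with $1\le t<K$.

*Proof. Lower bound.* The loss at step $t$ is at least $H(X|U_t)\ge D_t$. By data processing, $D_t$ is non-decreasing, and $D_0=H(X|Y)$. Hence, for $t\ge1$,

$$L\ge w_0H(X|Y)+(1-w_0)D_1+\Big(\sum_{s\ge t}w_s\Big)(D_t-D_1).\tag{6}$$

Apply Lemma 2 at time 1. W.h.p., $(r,S_1)$ lies in a fixed set of at most $2^{R+n^{2/3}}$ values. Lemma 1 and (3) give

$$D_1\ge H(X|\omega,r,S_1)\ge\Phi(R)-o(n),\tag{7}$$

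uniformly over networks.

*Upper bound.* We first let the network recognize its own messages. Put $k=\lceil\sqrt n\rceil$. Given a header $z\in\{0,1\}^k$, call a word *marked* if its first $k$ bits are within Hamming distance $k(p+\frac12)/2$ of $z$. A word that starts with $z$ is marked w.h.p. after corruption. For uniformly random $z$, the probability that $Y$ is marked is $o(1)$. Fix a header for which this probability is $o(1)$.

By the channel coding theorem (Shannon, 1948), the other $n-k$ bits support a code that carries $R_1=\kappa n-o(n)$ bits with maximal error probability $o(1)$. Let $F$ attain $\Phi(R_1+b)$, and write its values as pairs $M=(M',M'')$ of $R_1$ and $b$ bits. Take $U_t=(Y_t,S_t)$. On input $(y,s)$, the network forms a message $M$ and a prediction $\Pi$ as follows.

- If $y$ is unmarked, then $M=F(y)$, and $\Pi$ is the law of $X$ given $Y=y$.
- If $y$ is marked, then $M'$ is decoded from $y$ and $M''=s$. The prediction $\Pi$ is the law of $X$ given $F(Y)=M$, and is arbitrary if that event is impossible.

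The network stores $M''$ in memory. With $c(M')$ denoting the header followed by the codeword of $M'$, it outputs

$$g(\cdot|y,s)=\Big(1-\frac2n\Big)\delta_{c(M')}+\frac1n\Pi+\frac1n\,\mathrm{Uniform}.\tag{8}$$

Let $G_t$ be the event that $Y_0$ is unmarked and that, at each of the times $1,\dots,t$, the input is marked and the recovered message is $F(Y)$. Then $\Pr(G_t^c)\le(t+1)\eta_n$ for some $\eta_n\to0$.

The loss at any step is at most $n+\log n$. On $G_t$ it is at most $\log n-\log\Pr(X|Y)$ if $t=0$, and at most $\log n-\log\Pr(X|F(Y))$ if $t\ge1$. Therefore

$$L\le w_0H(X|Y)+(1-w_0)\Phi(R_1+b)+\log n+n\sum_tw_t\min\{1,(t+1)\eta_n\}.$$

The last sum is $o(1)$ by dominated convergence, and (3) completes the formula for $L^*$.

For near-optimal networks, (6) and (7) now force $D_1=\Phi(R)+o(n)$. They also force $D_t-D_1=o(n)$ whenever $\sum_{s\ge t}w_s>0$, which is the case for $t<K$. ∎

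A sampler is supposed to forget its starting point. After its first step, a near-optimal network forgets only $o(n)$ bits about it in any fixed number of steps within the horizon.

### 3.3 Why the samples turn into noise

The network (8) produces useless samples, but other networks might reach the same loss with good ones. To exclude this, we show that unused capacity can be converted into a lower loss.

Call $P$ **soft** if $P(x^i|x^{-i})\ge\alpha$ for all $x$ and $i$, with $\alpha>0$ independent of $n$. Examples are Boltzmann machines with bounded biases and bounded total absolute weight at each visible unit. Any distribution also becomes soft if its bits are flipped independently with a small fixed probability. For soft data, uncertain bits of $Y$ are always informative about $X$.

**Lemma 3.** Let $P$ be soft and put $\lambda=4\alpha(1-\alpha)(1-2p)$. **If** $\bar Y$ has any law on $\{0,1\}^n$, **and** $\bar X$ given $\bar Y=y$ has the law of $X$ given $Y=y$, **then** every set $B$ of coordinates satisfies

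$$I(\bar X;\bar Y^B)\ge\frac{\lambda^2}{8n}H(\bar Y^B)^2 .$$

*Proof.* Fix $i$. For $c\in\{0,1\}$, let $m_c=\Pr(X^i=1\mid X^{-i}=x^{-i},Y^i=c)$, viewed as a function of $x^{-i}$. Put $a=P(X^i=1|x^{-i})$ and $z=a(1-p)+(1-a)p$. Bayes' rule gives

$$m_1-m_0=\frac{a(1-a)(1-2p)}{z(1-z)}\ge\lambda .$$

The function $v(x)=(x^i-m_0)/(m_1-m_0)$ thus satisfies $|v|\le1/\lambda$. Since $\Pr(X^i=1|X^{-i},Y)=m_{Y^i}$, it also satisfies $\mathbb E[v(X)|Y=y]=y^i$ for every $y$.

Suppose that $q=\Pr(\bar Y^i=1)$ is in $(0,1)$. The laws of $\bar X$ given $\bar Y^i=0$ and given $\bar Y^i=1$ give $v$ the means 0 and 1. Their total variation distance is therefore at least $\lambda/2$. Pinsker's inequality and the bound $h(q)\le2\sqrt{q(1-q)}$ yield

$$I(\bar X;\bar Y^i)\ge2q(1-q)(\lambda/2)^2\ge\lambda^2H(\bar Y^i)^2/8 .$$

This is also true for $q\in\{0,1\}$. Since the law of $\bar Y$ was arbitrary, it remains true given any values of other coordinates of $\bar Y$. The chain rule over $B$ and the Cauchy–Schwarz inequality finish the proof. ∎

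**Theorem 2.** **If** $P$ is soft **and** the networks are near-optimal, **then** for each fixed $t$ with $1\le t<K$, each $\epsilon>0$ and each sequence of distributions $Q$, w.h.p.

$$-\log Q(Y_t)\ge\min\{n,\ \iota(Y)+nh(p)-b\}-\epsilon n .$$

*Proof.* Take $\omega$ and $r$ from Lemma 2, and define

$$E=\big\{\log r\le\min\{\kappa n,\ \iota(Y)-b\}-\epsilon n/2\big\}.$$

For large $n$, if the claimed inequality fails while (4) holds, then $E$ occurs. It therefore suffices to show that $\Pr(E)\to0$. Suppose instead that $\Pr(E)\ge\eta>0$ along a subsequence. Let $V=(\omega,r,S_t,1_E)$. Since $E$ is determined by $(Y,r)$, we have $X - Y - V$.

*On $E$, much of $Y$ is unknown.* We have $\Pr(Y=y|\omega,E)\le P_Y(y)/\Pr(E|\omega)$. Convexity of $x\log x$ gives $\mathbb E[\log\Pr(E|\omega)\mid E]\ge\log\Pr(E)$. Hence

$$H(Y|\omega,E)\ge\mathbb E[\iota(Y)|E]+\log\eta .$$

Using (5) and the definition of $E$, we get for large $n$

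$$H(Y|V,E)\ge H(Y|\omega,E)-H(r|E)-b\ge\frac{\epsilon n}2+\log\eta-\log(n+1)\ge\frac{\epsilon n}3 .$$

Split the coordinates into $m=\lceil4/\epsilon\rceil$ blocks, each of size at most $\epsilon n/2$. Some block $B$ has $H(Y^B|V,E)\ge\epsilon n/(3m)$. Apply Lemma 3 given each value of $V$, and average over $E$ using Jensen's inequality:

$$I(X;Y^B|V,E)\ge cn,\qquad\text{where }c=\frac{\lambda^2\epsilon^2}{72m^2}.$$

*On $E$, there is room to send this block.* Let $M$ consist of $(1_E,r,S_t)$, followed by $Y^B$ when $E$ occurs. On $E$, it takes at most $2^{\kappa n-\epsilon n/2}\,2^b\,2^{\epsilon n/2}=2^R$ values. Off $E$, it takes at most $2^{R+n^{2/3}}$ values when (4) holds. Lemma 1 and (3) give $H(X|M,\omega)\ge\Phi(R)-o(n)$.

On the other hand, $V$ determines $(Y_t,S_t)$, so Theorem 1 gives

$$H(X|M,\omega)=H(X|V)-\Pr(E)\,I(X;Y^B|V,E)\le D_t-\eta cn=\Phi(R)-\eta cn+o(n).$$

This is a contradiction. ∎

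Without memory, the corrupted samples are thus either incompressible or about $nh(p)$ bits longer to describe than the corrupted training example. When the noise is strong enough, they are always incompressible.

**Corollary 1.** **If** $P$ is soft, the networks are near-optimal **and** $b\le(2h(p)-1)n$, **then** $H(Y_t)=n-o(n)$ for each fixed $t$ with $1\le t<K$. Moreover, for any partition of the coordinates into patches of bounded size, the law of $X_t$ is within $o(1)$ of uniform on all but a vanishing fraction of the patches.

*Proof.* By (2), the minimum in Theorem 2 is $n-o(n)$ w.h.p. Taking $Q$ to be the law of $Y_t$ gives the entropy bound. By subadditivity, the entropy deficits of the patches of $Y_t$ sum to $o(n)$. By Pinsker's inequality, almost all of these patches are nearly uniform. On a patch of bounded size, corruption is a linear map of distributions that fixes the uniform distribution and has a bounded inverse, because $p<\frac12$. The conclusion therefore passes from $Y_t$ to $X_t$. ∎

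For $b=0$, the condition on $b$ holds whenever $p\ge0.111$. For $p=0.2$, it allows $b\le0.44n$.

### 3.4 The stationary distribution

From now on $b=0$. Call the data **regular** if there are constants $a_-\le a_+$ such that

$$a_+<\min\{1,\ a_-+h(p)\}\qquad\text{and}\qquad a_-n\le\iota(Y)\le a_+n\ \text{ w.h.p.}$$

This holds, for any $p$, if $\iota(Y)/n$ converges in probability to a constant below one.

For $p\ge0.111$, it also holds for all *sparse* data, meaning data whose fraction of ones is w.h.p. at most a constant below $\frac12$. In that case $Y$ lies w.h.p. in a Hamming ball of $2^{(1-c)n}$ words for some $c>0$, which supplies $a_+<1$. The bound (2) supplies $a_-$.

**Theorem 3.** **If** $b=0$, the data are soft and regular, **and** the networks are near-optimal, **then** every stationary distribution $\pi$ of $T$ satisfies

$$\|\pi-P\|_{TV}\ge1-\frac1K-o(1),$$

where $1/\infty=0$. Some near-optimal sequence of networks with strictly positive decoders attains equality.

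*Proof.* Let $A=\{y:\iota(y)\le a_+n\}$ and $G=\{x:\mathcal C(A|x)\ge\frac12\}$. Regularity gives $P(G)\to1$. Fix a finite $k\le K$. Theorem 2 with $Q=P_Y$ and small $\epsilon$ gives $\Pr(Y_t\in A)\to0$ for $1\le t<k$. Hence $PT^t(G)\to0$ for these $t$. By Markov's inequality, there are $\eta_n\to0$ such that the set

$$G'=\{x\in G:\ T^t(x,G)\le\eta_n\text{ for all }1\le t<k\}$$

satisfies $P(G')\to1$.

Now start the chain from $\pi$. The $k$ events $\{X_t\in G'\}$, for $0\le t<k$, each have probability $\pi(G')$. Any two of them occur together with probability at most $\eta_n$. So $k\,\pi(G')\le1+k^2\eta_n$, and

$$\|\pi-P\|_{TV}\ge P(G')-\pi(G')\ge1-1/k-o(1).$$

Take $k=K$, or let $k$ grow if $K=\infty$.

For $K=\infty$, the network (8) attains equality because the distance is at most one. For finite $K$, add a counter in $\{1,\dots,K-1\}$ to the coded message in (8), at a cost of $O(1)$ bits. An unmarked input is read as counter 0. On reading a counter below $K-1$, the network increments it in its output. On reading $K-1$, it uses $P$ in place of the point mass in (8). The loss bound is unchanged up to $o(n)$, because only times $t<K$ are scored.

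Call a step *fresh* if it draws from this component $P$. From any starting state, a fresh step occurs within $K$ steps with probability $1-o(1)$, uniformly in the state. In stationarity, each step is therefore fresh with probability at least $(1-o(1))/K$. Thus $\pi\ge(1-o(1))P/K$, which gives the matching upper bound. ∎

Strictly positive decoders give ergodic chains, so ergodicity does not remove the error.

### 3.5 Data with hard constraints

Real images may have pixels that are determined by the others, and are then not soft. Some assumption is needed, since a point mass is learned perfectly with zero loss. The GSN framework already requires that the clean input not be recoverable from the corrupted one. A quantitative form of that requirement is enough to rule out vanishing error on compressible data.

**Theorem 4.** Let $b=0$ and $\delta>0$. **If** $H(X|Y)\ge\delta n$, **and** $\iota(Y)\le(1-\delta)n$ w.h.p., **and** the networks are near-optimal, **then** any stationary distributions $\pi$ satisfy $\liminf\|\pi-P\|_{TV}>0$.

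*Proof.* Suppose that $\|\pi-P\|_{TV}\to0$ along a subsequence. Since $\|PT-P\|_{TV}\le2\|\pi-P\|_{TV}$, the law of $Y_1$ is within $o(1)$ of $P_Y$.

Apply Lemma 2 with $t=1$ and $Q=P_Y$, and put $V=(\omega,r)$. Both $\log r$ and $\iota$ are $O(n)$, so (4) and (5) give

$$I(Y;V)\le H(r)\le H(Y)-nh(p)+o(n)=I(X;Y)+o(n).\tag{9}$$

We also have $\log r\le(\kappa-\delta)n+n^{2/3}$ w.h.p. For any set $B$ of at most $\delta n/2$ coordinates, Lemma 1 with $M=(r,Y^B)$ therefore gives $H(X|V,Y^B)\ge\Phi(\kappa n)-o(n)$. Theorem 1 gives $H(X|V)\le\Phi(\kappa n)+o(n)$. Hence

$$\max_{|B|\le\delta n/2}I(X;Y^B|V)=o(n).\tag{10}$$

*Step 1: $I(X;Y|V)=o(n)$.* Put $\beta=2\log\frac{1-p}p$. On the support of $P$, the log-posterior $\log P(x|y)$ is the sum of $\beta\langle x,y\rangle$, a function of $x$ and a function of $y$.

Take any $W$ with $X - Y - W$. Given $W$, let $Y'$ be a copy of $Y$ independent of $(X,Y)$. The law of $X$ given $W$ is the average of $P(\cdot|Y')$, so Jensen's inequality yields

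$$I(X;Y|W)\le\mathbb E\big[\log P(X|Y)-\log P(X|Y')\big]=\beta\sum_i\mathbb E\,\mathrm{Cov}(X^i,Y^i|W).$$

For two bits, Pinsker's inequality gives $I\ge8\,\mathrm{Cov}^2$. So if $I(X;Y|W)\ge cn$, then some coordinate $i$ has $I(X;Y^i|W)\ge8c^2/\beta^2$.

Suppose that $I(X;Y|V)\ge2cn$ along a further subsequence, with $c>0$. By (10), for large $n$ we have $I(X;Y|V,Y^B)\ge cn$ whenever $|B|\le\delta n/2$. Taking $W=(V,Y^B)$, we can add $\lfloor\delta n/2\rfloor$ coordinates to $B$ one at a time, gaining at least $8c^2/\beta^2$ bits with each. This contradicts (10).

*Step 2: $H(X|Y)=o(n)$.* Let $N=X\oplus Y$ be the noise, which is independent of $X$. By (9) and Step 1,

$$I(N;X,V)=I(Y;V|X)=I(Y;V)-I(X;Y)+I(X;Y|V)=o(n).$$

Let $W_i=(V,Y^1,\dots,Y^{i-1})$. The chain rule and the independence of the noise bits give

$$\sum_iI(N^i;X^i,W_i)\le I(N;X,V),\qquad\sum_iI(X^i;Y^i|W_i)\le I(X;Y|V).$$

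Both sums are thus $o(n)$.

If $N^i$ were independent of $(X^i,W_i)$, then $\mathrm{Cov}(X^i,Y^i|W_i)$ would equal $(1-2p)\mathrm{Var}(X^i|W_i)$. The covariance of two bits is Lipschitz in their joint law. Applying Pinsker's inequality and Cauchy–Schwarz to the two sums therefore gives

$$\sum_i\mathbb E\big|\mathrm{Cov}(X^i,Y^i|W_i)-(1-2p)\mathrm{Var}(X^i|W_i)\big|=o(n),\qquad\sum_i\mathbb E\big|\mathrm{Cov}(X^i,Y^i|W_i)\big|=o(n).$$

Hence $\sum_i\mathbb E\,\mathrm{Var}(X^i|W_i)=o(n)$. Using $h(q)\le2\sqrt{q(1-q)}$ once more,

$$H(X|Y)=H(X|Y,V)\le\sum_iH(X^i|W_i)=o(n).$$

This contradicts the hypothesis. ∎

Under the data assumptions of either Theorem 3 or Theorem 4, memoryless networks with stationary distribution $P$ have loss at least $L^*+\Omega(n)$. Otherwise a subsequence of them would be near-optimal. In particular, the consistent fixed points of Alain et al. (2016) lie a linear distance above the minimum of the loss that defines them.

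## 4 An Example with Two-Mode Decoders

The decoder (8) uses posteriors that may be complicated. On the simplest data, one step beyond a factorial decoder is enough.

**Proposition 1.** **If** $b=0$ **and** the data bits are independent Bernoulli$(\rho)$ variables with fixed $\rho\in(0,1)$, **then** there are near-optimal networks in which every $g(\cdot|u)$ is a mixture of two factorial distributions.

*Proof.* We use the standard single-letter argument for the information bottleneck (Witsenhausen and Wyner, 1975; Tishby et al., 1999). Define

$$\varphi=\inf\{H(X^1|W):\ W\text{ finite},\ X^1 - Y^1 - W,\ I(Y^1;W)\le\kappa\}.$$

Let $M=F(Y)$ attain $\Phi(\kappa n)$, and put $W_i=(M,X^{<i})$. Independence across coordinates gives $X^i - Y^i - W_i$, together with

$$\sum_iH(X^i|W_i)=\Phi(\kappa n),\qquad\sum_iI(Y^i;W_i)\le\sum_iI(Y^i;M,Y^{<i})=I(Y;M)\le\kappa n.$$

Choosing $i$ uniformly and taking $W=(i,W_i)$ shows that $\Phi(\kappa n)\ge n\varphi$.

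Now fix $\epsilon>0$. Choose an admissible $W$ with $H(X^1|W)\le\varphi+\epsilon$ and $I(Y^1;W)<\kappa$. The strict inequality can be arranged by erasing $W$ with a small probability.

The covering lemma (El Gamal and Kim, 2011, Chapter 3) states the following for any $\kappa'>I(Y^1;W)$. One can map $Y$ to one of at most $2^{\kappa'n}$ words $(\hat W^1,\dots,\hat W^n)$ so that the empirical law of the pairs $(Y^i,\hat W^i)$ converges in probability to the law of $(Y^1,W)$. Take $\kappa'<\kappa$, and use this map as $F$ in the construction of Theorem 1. On marked inputs, predict with

$$\Pi(x)=\prod_i\Pr(X^1=x^i\mid W=\hat W^i).$$

Each factor is an average of single-bit posteriors given $Y^1$, so it is bounded below by a positive constant. When the message is correct, the expected loss per bit given $Y$ is a bounded linear function of the empirical law above. The expected loss of $\Pi$ is thus $nH(X^1|W)+o(n)$.

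The prediction on unmarked inputs is also factorial, with factors bounded below. Every prediction therefore costs $O(n)$ bits at worst, so the uniform component of (8) is not needed and its weight can go to the point mass. A point mass is factorial, which leaves two factorial components. The loss is at most

$$w_0H(X|Y)+(1-w_0)n(\varphi+\epsilon)+o(n)\le L^*+\epsilon n+o(n).$$

Letting $\epsilon$ tend to zero slowly finishes the proof. ∎

Networks that minimize the loss within this two-component family, even up to $o(n)$, are therefore near-optimal. For $\rho\ne\frac12$ the data are soft and regular at every noise level, so Theorem 3 applies to them.

For instance, take $\rho=0.13$, 40% noise and $K=4$. One-step denoising learns these data exactly with a factorial decoder. Minimizing the walkback loss over two-component decoders gives instead a chain whose first three samples have, in expectation, a fraction $\frac12+o(1)$ of their pixels on. Its stationary error is at least $\frac34-o(1)$.

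## 5 Conclusion

For high-dimensional binary data under fixed salt-and-pepper noise, the minimum of the walkback loss is set by how much information about the training example can be carried through the corruption and the memory. A flexible network approaches that minimum by sending itself coded messages. On soft, regular data, this forces every memoryless near-minimizer to have stationary error at least $1-1/K-o(1)$, and the bound cannot be improved. A longer walkback raises the bound.

The consistency of one-step denoising therefore cannot be extended to the minimizers of the unrolled loss. Holding the generated trajectory fixed during each update is an essential part of the known guarantee for walkback. The behaviour of the minimizers under a single factorial decoder remains open, since prediction and signalling can then no longer be separated by a mixture.
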